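\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.05in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\hat}{\widehat}
\renewcommand{\bar}{\overline}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\ind}{index}

\title{One Myopic Rule Locally Stabilizes Exactly the Index $+1$ Equilibria of Generic Single-Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For each number of strategies I construct one smooth myopic adjustment rule for a single population. Its only inputs are the current state and the current payoff vector. In every generic symmetric two-player game, a symmetric Nash equilibrium is locally asymptotically stable under this rule if and only if its index is $+1$. The same rule works in nonlinear $C^2$ population games, at every regular equilibrium whose payoff Jacobian on the support is nonsymmetric or negative definite.
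\end{abstract}

\section{Introduction}

Following \citet{Myerson1997}, \citet{Hofbauer2003} called a Nash equilibrium \emph{learnable} if some myopic adjustment dynamic, in the sense of \citet{Swinkels1993}, makes it asymptotically stable. He announced that in generic two-player games these are the equilibria of index $+1$. \citet{DR2003} proved that index $+1$ is necessary, and \citet{Du2026} proved that it is sufficient in generic symmetric two-player games.

The definition allows the dynamic to be chosen after the game and the equilibrium are known, and Du's construction uses this freedom. Take a coordination game with a small cyclic term $\epsilon\neq0$:

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & a & b & c \\ \hline
a & $(2,2)$ & $(1+\epsilon,1-\epsilon)$ & $(1-\epsilon,1+\epsilon)$ \\ \hline
b & $(1-\epsilon,1+\epsilon)$ & $(2,2)$ & $(1+\epsilon,1-\epsilon)$ \\ \hline
c & $(1+\epsilon,1-\epsilon)$ & $(1-\epsilon,1+\epsilon)$ & $(2,2)$ \\ \hline
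\end{tabular}
\end{center}

The uniform equilibrium has index $+1$. A myopic population can approach it only by winding around it infinitely often, in a direction given by the sign of $\epsilon$.\footnote{In suitably oriented polar coordinates $(\rho,\theta)$ around the equilibrium, the myopic adjustment condition reads $\dot\rho/\rho+\sqrt3\,\epsilon\,\dot\theta\geq0$.} Yet the current state and payoffs do not reveal this sign. At any nearby state the same payoffs arise from the game with $-\epsilon$, once a small constant is added to each row. It therefore seems that a population must know the game before it can learn the equilibrium. If so, learnability would give little support to index $+1$ as a prediction about populations that adapt without such knowledge.

I show that no such knowledge is needed. For each number of strategies there is one smooth myopic rule, depending only on the current state and payoff vector, whose locally asymptotically stable states in every generic symmetric two-player game are exactly the symmetric equilibria of index $+1$. The rule has no memory, no randomness and no dependence on time. Thus in the single-population setting the quantifiers in Hofbauer's statement can be reversed: the dynamic can be fixed first. In particular, one rule has a stable equilibrium in every generic game. The index $+1$ principle of \citet{McLennan2016} (see also \citealp{GLP2023}) cannot be sharpened here by requiring the rule to be independent of the game.

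Earlier work points the other way. \citet{SaariSimon1978} showed that the price mechanisms they consider need much of the Jacobian of excess demand in order to work in all economies. \citet{HMC2003} showed that uncoupled dynamics cannot always make a unique equilibrium hyperbolically stable. \citet{ToonsiShamma2023} add auxiliary states to gradient play. They find that each isolated fully mixed equilibrium is stabilized by some such dynamic, but that each such dynamic fails in some game. The rule constructed here has zero linearization at equilibria, so arguments based on linearization do not apply to it.

The proof has two parts. The first sharpens Du's linear algebra and gives a rule that would work if it could see the Jacobian of payoffs. The second shows that myopic rules which see the Jacobian can be imitated by myopic rules which do not. Extracting derivatives from fast oscillations is the idea of extremum seeking \citep{KorovinUtkin1974,Durr2013}, which \citet{Frihauf2012} apply to games. Those schemes use a time signal or auxiliary states, and they need not respect the myopic adjustment condition. Here the oscillations are functions of the state and payoffs, and the myopic adjustment condition itself provides the clock.

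\section{Model and result}\label{sec:model}

Fix $n\geq2$ strategies. Let $\Delta=\{x\in\mathbb{R}^n_+:\sum_ix_i=1\}$ and $T=\{z\in\mathbb{R}^n:\sum_iz_i=0\}$. A prime denotes transposition, a dot denotes a time derivative, and smooth means $C^\infty$. For a nonempty set $S$ of strategies, let $T_S$ consist of the vectors in $T$ that vanish outside $S$, and let $P_S$ be the orthogonal projection of $\mathbb{R}^n$ onto $T_S$. We write $T_x$ for $T_S$ when $S$ is the support of $x$.

A \emph{population game} is a $C^2$ map $F:\Delta\to\mathbb{R}^n$, where $F_i(x)$ is the payoff to strategy $i$ at state $x$. A symmetric two-player game with payoff matrix $A$ is the case $F(x)=Ax$. The derivative $DF(x)$ is a linear map from $T$ to $\mathbb{R}^n$. Let $\|F\|$ be the least $m$ such that $DF$ is bounded by $m$ and is $m$-Lipschitz.

An \emph{observation} is a pair $\omega=(x,\pi)\in\Delta\times\mathbb{R}^n$ of a state and a payoff vector. Let $\mathcal N$ be the closed set of observations with $x'\pi=\max_i\pi_i$. A state $\hat x$ is a \emph{Nash equilibrium} of $F$ if $(\hat x,F(\hat x))\in\mathcal N$.

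A \emph{myopic rule} is a smooth map $f:\Delta\times\mathbb{R}^n\to T$ such that (i) $f_i(x,\pi)\geq0$ when $x_i=0$, (ii) $\pi'f(x,\pi)>0$ outside $\mathcal N$, and (iii) $f=0$ on $\mathcal N$. Conditions (ii) and (iii) amount to positive correlation and Nash stationarity in the terminology of \citet{Sandholm2010}. In each game the rule induces the myopic adjustment dynamic
\begin{equation}\label{eq:dyn}
\dot x=f(x,F(x)),
\end{equation}
whose rest points are the Nash equilibria. Asymptotic stability has its usual local meaning: Lyapunov stability together with convergence from all nearby states in $\Delta$.

Let $\hat x$ be a Nash equilibrium with support $S$, and let
\[
B=P_S\,DF(\hat x)|_{T_S}.
\]
The equilibrium is \emph{regular} if $B$ is invertible and $F_j(\hat x)<\hat x'F(\hat x)$ for all $j\notin S$. In that case
\[
\ind(\hat x)=\sign\det(-B).
\]
For $F(x)=Ax$ this is the index used by \citet{Du2026}. A strict equilibrium has $T_S=\{0\}$; it has index $+1$, and we count its $B$ as negative definite.

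\begin{theorem}\label{thm:main}
For each $n$ there is a myopic rule $f$ such that the following holds for every population game $F$ and every regular Nash equilibrium $\hat x$ of $F$.
\begin{enumerate}
\item[(a)] If $\hat x$ has index $+1$, and $B$ is either nonsymmetric or negative definite, then $\hat x$ is asymptotically stable under \eqref{eq:dyn}.
\item[(b)] If $\hat x$ has index $-1$, then it is not asymptotically stable under \eqref{eq:dyn}.
\end{enumerate}
In particular, for all $A$ outside a closed set of measure zero, the asymptotically stable states of $\dot x=f(x,Ax)$ are exactly the Nash equilibria of index $+1$.
\end{theorem}

Part (a) is the new statement; part (b) is the necessary condition of \citet{DR2003}. For the last sentence, note that outside a proper algebraic set of matrices all equilibria are regular, and $B$ is nonsymmetric whenever $\#S\geq3$. When $\#S\leq2$, index $+1$ means that $B$ is negative definite. Since the indices sum to $+1$, the rule stabilizes $k+1$ of the $2k+1$ equilibria of a generic game.

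The condition on $B$ in (a) cannot simply be removed. In the game of the introduction with $\epsilon=0$, the uniform equilibrium minimizes a potential that every myopic rule increases. Theorem \ref{thm:main} makes this equilibrium stable for all $\epsilon\neq0$ at once, with a basin of attraction that may depend on $\epsilon$.

The theorem is an existence result about local stability. The rule oscillates rapidly and is not offered as a description of behavior. Convergence is slow, and for $n\geq3$ this is unavoidable: any myopic rule with the property in the last sentence of the theorem has zero linearization at every fully mixed equilibrium.\footnote{We have $f(x,c\mathbf 1)=0$ for all $x$ and $c$. So the linearization at a fully mixed equilibrium with payoff $c$ is $MB$, where $M=D_\pi f(\hat x,c\mathbf 1)|_T$. Suppose $M\neq0$. Since $\dim T\geq2$, a singular value decomposition of $M$ gives a $B$ with $\det(-B)>0$ and $\trace(MB)>0$. Choose $A$ with this $B$ and with $A\hat x=c\mathbf 1$. All games near $A$ then have an unstable equilibrium of index $+1$.} Global convergence in all population games is also out of reach, by the hypnodisk example of \citet{HS2011}.

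If only the last sentence of the theorem is wanted, the rule can also be made to ignore the labels of strategies.\footnote{Let $Z=\{(x,\pi):x_1+\pi_1\geq\dots\geq x_n+\pi_n\}$. Take a smooth $\phi\geq0$ that is positive exactly at the points closer to $Z$ than to $\mathcal N$. Summing over permutation matrices $\Pi$, the map $\sum_\Pi\phi(\Pi x,\Pi\pi)\,\Pi^{-1}f(\Pi x,\Pi\pi)$ is a myopic rule that commutes with relabeling. At each equilibrium of a generic $A$ the numbers $\hat x_i+(A\hat x)_i$ are distinct. Near it only one term survives, so the dynamic is a time change of \eqref{eq:dyn} for a relabeled game.}

\section{A reformulation}\label{sec:reform}

It is easier to design a rule that also sees $DF(x)$. Let $\Omega$ be a relatively open subset of $\Delta\times\mathbb{R}^n$. An \emph{informed rule} on $\Omega$ is a continuous function $v(x,\pi,D)$ of $(x,\pi)\in\Omega$ and of a linear map $D:T\to\mathbb{R}^n$, such that
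\[
v(x,\pi,D)\in T_x,\qquad \pi'v(x,\pi,D)=1,
\]
and $v(x,\pi,D)$ depends on $D$ only through its restriction to $T_x$. The equality $\pi'v=1$ is the strict myopic adjustment condition with a normalization of speed.

In a matrix game, a fully mixed $x$ together with $\pi=Ax$ and $D=A|_T$ determines $A$. So in the interior an informed rule knows the whole game. The next theorem says that its short steps can nevertheless be reproduced, to any accuracy, without seeing $D$.

\begin{theorem}\label{thm:imitate}
Let $v$ be an informed rule on $\Omega$, and let $\epsilon:\Omega\to(0,1]$ be continuous. There are a smooth $h:\Omega\to T$ with $h(x,\pi)\in T_x$ and $\pi'h(x,\pi)>0$, and a function $\tau$ on $\Omega$ with $0<\tau\leq\epsilon$ that is bounded away from zero on compact sets, with the following property.

Let $F$ be a population game and $x(0)$ a state such that $\omega=(x(0),F(x(0)))\in\Omega$ and $\|F\|\leq1/\epsilon(\omega)$. Then the solution of $\dot x=h(x,F(x))$ exists, with $(x,F(x))\in\Omega$, for $0\leq t\leq\tau(\omega)$, and for these $t$
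\begin{equation}\label{eq:step}
\bigl|x(t)-x(0)-t\,v\bigl(\omega,DF(x(0))\bigr)\bigr|\leq\epsilon(\omega)\tau(\omega).
\end{equation}
\end{theorem}

To see how motion can depend on $D$ when the rule does not, fix two payoff-improving velocities $v_1,v_2$ and two vectors $a,k$. Let the rule use $v_1$ or $v_2$ according to whether the integer part of $N(a'x+k'\pi)$ is even or odd, where $N$ is large. Under $v_i$ the quantity $a'x+k'\pi$ changes at the rate $\ell_i=a'v_i+k'Dv_i$. If both rates are positive, the time spent using $v_i$ is proportional to $1/\ell_i$. The average velocity is then
\begin{equation}\label{eq:mix}
\frac{\ell_2v_1+\ell_1v_2}{\ell_1+\ell_2}.
\end{equation}
This depends on $D$, and every velocity used along the way is payoff-improving. We will see that repeating this one operation approximates every continuous dependence on $D$.

Section \ref{sec:proof1} derives Theorem \ref{thm:main} from Theorem \ref{thm:imitate}, and Section \ref{sec:proof2} proves Theorem \ref{thm:imitate}.

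\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{The linear case}

Call a square matrix $M$ \emph{admissible} if $z'Mz>0$ for all $z\neq0$. A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. \citet{Du2026} obtained the following lemma for generic $B$. The two-dimensional step and the use of a block triangular form are his.

\begin{lemma}\label{lem:linear}
Let $B$ be a $d$-by-$d$ matrix with $\det(-B)>0$ that is nonsymmetric or negative definite. Then $MB$ is Hurwitz for some admissible $M$.
\end{lemma}

\begin{proof}
If $B$ is negative definite, take $M=I$. For nonsymmetric $B$ we use induction on $d\geq2$. When $d=2$, let $M=\left(\begin{smallmatrix}1&-\beta\\ \beta&1\end{smallmatrix}\right)$. Then $\det(MB)>0$, and $\trace(MB)=\trace B+\beta(B_{12}-B_{21})$ is negative for a suitable $\beta$.

Let $d\geq3$. We may replace $B$ by $Q'BQ$ for any invertible $Q$, because if $M$ works for $Q'BQ$ then $QMQ'$ works for $B$. So regard $B$ as a bilinear form. For a subspace $X$ put $X^\circ=(BX)^\perp$. We look for $X$ such that $B$ is nonsymmetric on $X^\circ$, and either $X$ is a line on which $B$ is negative, or $X$ is a plane on which $B$ is nonsymmetric with positive determinant.

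Among the subspaces of a given dimension at least two, those on which $B-B'$ does not vanish form an open dense set. Also, $X\mapsto X^\circ$ is a homeomorphism of Grassmannians. If $z'Bz<0$ for some $z$, a generic line near $z$ therefore works. Otherwise $B+tI$ is invertible for all $t\geq0$, so $\det B>0$ and $d$ is even. Then $d\geq4$, and for a generic plane $X$ the form is nonsymmetric on both $X$ and $X^\circ$. Its determinant on $X$ is the determinant of its positive semidefinite symmetric part plus a nonzero square, so it is positive.

Since $B$ is nondegenerate on $X$, we have $\mathbb{R}^d=X\oplus X^\circ$. In an adapted basis $B$ is block triangular, and both diagonal blocks satisfy the hypotheses of the lemma. Choose an admissible matrix for each block and let $M$ be block diagonal.
\end{proof}

We need to choose $M$ continuously as $B$ varies. It is enough to do this at each distance $r$ from equilibrium, provided that the choice settles down as $r\to0$. Running through a dense list of matrices is a device from adaptive control \citep{Martensson1985}.

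\begin{lemma}\label{lem:select}
For each $d\geq1$ there is a continuous map $M(r,B)$, from $r>0$ and $d$-by-$d$ matrices $B$ to admissible matrices, with the following property. For each $\hat B$ satisfying the hypotheses of Lemma \ref{lem:linear} there is an $\hat M$ such that $\hat M\hat B$ is Hurwitz, and $M(r,B)=\hat M$ whenever $r$ is small enough and $\|B-\hat B\|\leq\sqrt r$.
\end{lemma}

\begin{proof}
Let $M_1,M_2,\ldots$ be dense in the admissible matrices. Let $d_j(B)$ be the smaller of $1/j$ and the distance from $B$ to the closed set $\{\tilde B:M_j\tilde B\text{ is not Hurwitz}\}$. Put
\[
a_j=\min\Bigl\{1,\max\Bigl\{0,\frac{d_j(B)}{\sqrt r}-1\Bigr\}\Bigr\},\qquad
M(r,B)=\sum_ja_j\prod_{i<j}(1-a_i)\,M_j+\prod_i(1-a_i)\,I.
\]
Since $a_j=0$ for $j\geq1/\sqrt r$, this is a locally finite convex combination of admissible matrices with continuous weights. By Lemma \ref{lem:linear} there is a first $j$ for which $M_j\hat B$ is Hurwitz. If $\|B-\hat B\|\leq\sqrt r$, then $d_i(B)\leq\sqrt r$ and $a_i=0$ for all $i<j$. If also $3\sqrt r\leq d_j(\hat B)$, then $a_j=1$ and $M(r,B)=M_j$.
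\end{proof}

\subsection{Construction of the rule}

Let $e_1,\ldots,e_n$ be the vertices of $\Delta$. For a nonempty $S$, let $\bar e_S$ be the uniform distribution on $S$, and define
\[
r_S(x,\pi)=|P_S\pi|+\sum_{j\notin S}x_j,\qquad
\gamma_S(x,\pi)=\min\bigl(\{x_i:i\in S\}\cup\{\pi'\bar e_S-\pi_j:j\notin S\}\bigr).
\]
Put
\[
\Omega_S=\{0<r_S<\gamma_S/2\},\qquad\Gamma_S=\{0<r_S\leq\gamma_S/4\}\subset\Omega_S.
\]
These observations look as if they come from the vicinity of an equilibrium with support $S$.

The sets $\Omega_S$ are pairwise disjoint. Indeed, suppose an observation lies in $\Omega_S\cap\Omega_R$, and let $j\in R\setminus S$. Then $\gamma_R\leq x_j\leq r_S<\gamma_S/2$. If $S\not\subset R$, the same argument gives $\gamma_S<\gamma_R/2$. If $S\subset R$, then $\gamma_S\leq\pi'\bar e_S-\pi_j\leq2|P_R\pi|<\gamma_R$. Both cases are contradictory.

Apply Lemma \ref{lem:select} in an orthonormal basis of $T_S$, and define on $\Omega_S$
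\begin{equation}\label{eq:xi}
\xi(x,\pi,D)=M\bigl(r_S,P_SD|_{T_S}\bigr)P_S\pi+\sum_{j\notin S}x_j(\bar e_S-e_j),
\end{equation}
omitting the first term if $\#S=1$. Then $\xi\in T_x$, and
\begin{equation}\label{eq:gain}
\pi'\xi=(P_S\pi)'M\,P_S\pi+\sum_{j\notin S}x_j(\pi'\bar e_S-\pi_j)>0.
\end{equation}
In particular $\Omega_S$ does not meet $\mathcal N$. Since $T_S\subset T_x$ on $\Omega_S$, the function $v=\xi/(\pi'\xi)$ is an informed rule. Let $h_S$ and $\tau$ be given by Theorem \ref{thm:imitate} with $\epsilon=r_S^3$.

An observation with $r_S=0$ and $\gamma_S\geq0$ lies in $\mathcal N$, so $\Gamma_S$ is relatively closed in the complement of $\mathcal N$. This complement is therefore covered by the open sets $\Omega_S$ and
\[
\Omega_{ij}=\{x_i>0,\ \pi_j>\pi_i\}\setminus\textstyle\bigcup_S\Gamma_S.
\]
Assign the field $h_S$ to $\Omega_S$ and the constant field $e_j-e_i$ to $\Omega_{ij}$. Take a locally finite smooth partition of unity $\rho_1,\rho_2,\ldots$ on the complement of $\mathcal N$, where each $\rho_k$ has compact support in one of these sets, and let $h^k$ be the field assigned to that set. Each $\rho_kh^k$, extended by zero, is the restriction of a compactly supported smooth map on $\mathbb{R}^{2n}$. Choose $c_k>0$ so that $c_k$ times this map has $C^k$ norm at most $2^{-k}$, and set
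\[
f=\sum_kc_k\rho_kh^k.
\]
Then $f$ is smooth and satisfies (i)--(iii). On $\Gamma_S$ it equals $h_S$ times a positive continuous function.

\subsection{Stability}

Let $\hat x$ be a regular equilibrium of $F$ with support $S$. Write $y=x-\hat x$ and $r=r_S(x,F(x))$. Below, $x\neq\hat x$ is close to $\hat x$, and $c,C$ are positive constants that depend on the game and may change from line to line.

By regularity, the linear map $y\mapsto\bigl(P_SDF(\hat x)y,(y_j)_{j\notin S}\bigr)$ is injective on $T$. Hence
\begin{equation}\label{eq:r}
c|y|\leq r\leq C|y|.
\end{equation}
Also $\gamma_S(x,F(x))\geq c$. So $(x,F(x))\in\Gamma_S$, and near $\hat x$ the dynamic \eqref{eq:dyn} is a time change of $\dot x=h_S(x,F(x))$.

\medskip\noindent\emph{Proof of (a).} By \eqref{eq:r}, $\|DF(x)-DF(\hat x)\|\leq Cr\leq\sqrt r$. By Lemma \ref{lem:select}, when \eqref{eq:xi} is evaluated at $(x,F(x),DF(x))$ it becomes
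\[
\xi(x)=\hat MP_SF(x)+\sum_{j\notin S}x_j(\bar e_S-e_j),
\]
where $\hat M$ is a fixed admissible matrix and $\hat MB$ is Hurwitz. The derivative of this field at $\hat x$ preserves $T_S$. It acts as $\hat MB$ on $T_S$ and as $-I$ on $T/T_S$, so it is Hurwitz. Hence $T$ has an inner product, with norm $\|\cdot\|$, such that $\langle y,\xi(x)\rangle\leq-c\|y\|^2$ and $\|\xi(x)\|\leq C\|y\|$.

The vector $v=\xi(x)/(F(x)'\xi(x))$ therefore satisfies
\[
\langle y,v\rangle\leq-c\|y\|\,\|v\|,\qquad c\leq\|v\|\leq C/\|y\|.
\]
The lower bound on $\|v\|$ follows from $F(x)'v=1$. The upper bound follows from $F(x)'\xi(x)\geq cr^2$, a consequence of \eqref{eq:gain}. Since $\tau\leq r^3$, we have $\tau\|v\|\leq C\|y\|^2$. Expanding $\|y+tv\|^2$ now gives a constant $c_0>0$ such that
\[
\|y+tv\|\leq\|y\|-c_0t\qquad\text{for }0\leq t\leq\tau.
\]

Near $\hat x$ we have $\|F\|\leq r^{-3}$, so \eqref{eq:step} applies, with error at most $r^3\tau$. Thus every solution of $\dot x=h_S(x,F(x))$ that starts close enough to $\hat x$ satisfies
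\[
\|y(t)\|\leq2\|y(0)\|\quad\text{for }0\leq t\leq\tau,\qquad\|y(\tau)\|\leq\|y(0)\|-c_0\tau/2.
\]
Repeat this step from $x(\tau)$, and so on. The norms at the ends of the steps decrease. They tend to zero, since otherwise the corresponding observations would stay in a compact subset of $\Omega_S$, where $\tau$ is bounded away from zero. So the whole curve stays within $2\|y(0)\|$ of $\hat x$ and converges to $\hat x$. The solution of \eqref{eq:dyn} follows the same curve and completes each step in finite time. Hence $\hat x$ is asymptotically stable.

\medskip\noindent\emph{Proof of (b).} Suppose $\hat x$ is asymptotically stable; we show that its index is $+1$. We may assume $d=\dim T_S\geq1$. Since $h_S\in T_x$, the dynamic near $\hat x$ preserves the face spanned by $S$, and $\hat x$ is asymptotically stable in that face. An asymptotically stable zero of a Lipschitz vector field in $\mathbb{R}^d$ has local degree $(-1)^d$ \citep[Theorem 52.1]{KZ1984}. On the face, $f(x,F(x))$ and $P_SF(x)$ have a positive inner product for $x\neq\hat x$ near $\hat x$. The linear homotopy between them has no zeros there, so they have the same local degree. Thus $\sign\det B=(-1)^d$. \qed

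\section{Proof of Theorem \ref{thm:imitate}}\label{sec:proof2}

\subsection{The case of a fixed observation}

We first freeze the observation, so that the desired velocity depends only on $D$. Fix a subspace $E\subset\mathbb{R}^n$, a vector $p\in\mathbb{R}^n$ that is not orthogonal to $E$, and a compact set $K$ of linear maps from $E$ to $\mathbb{R}^n$. Let $H=\{z\in E:p'z=0\}$, and let $z_0\in E$ be orthogonal to $H$ with $p'z_0=1$.

A \emph{pattern} is a smooth, bounded, globally Lipschitz map $g:\mathbb{R}^n\times\mathbb{R}^n\to z_0+H$. For $D\in K$, a \emph{$D$-path} of $g$ is a solution of
\[
\dot x=g(x,\pi),\qquad\dot\pi=D\dot x,
\]
with any initial point in $\mathbb{R}^n\times\mathbb{R}^n$. A continuous $v:K\to z_0+H$ is \emph{attainable} if for every $\epsilon>0$ there are a pattern $g$ and a time $t^*>0$ such that
\begin{equation}\label{eq:attain}
|x(t^*)-x(0)-t^*v(D)|\leq\epsilon t^*\quad\text{for every }D\in K\text{ and every }D\text{-path of }g.
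\end{equation}
Constant functions are attainable, and so are uniform limits of attainable functions.

\begin{proposition}\label{prop:all}
Every continuous $v:K\to z_0+H$ is attainable.
\end{proposition}

The proof uses three lemmas. The first says that a compressed pattern works on short time intervals and tolerates small errors.

\begin{lemma}\label{lem:compress}
Suppose \eqref{eq:attain} holds. There are $\eta,C>0$ such that, for all $N\geq1$ and $D\in K$, every $C^1$ curve on an interval $[t_0,t_1]$ with $\dot x=g(Nx,N\pi)$ and $|\dot\pi-D\dot x|\leq\eta$ satisfies
\[
|x(t_1)-x(t_0)-(t_1-t_0)v(D)|\leq2\epsilon(t_1-t_0)+C/N.
\]
\end{lemma}

\begin{proof}
Passing to the curve $(Nx(t/N),N\pi(t/N))$ reduces the claim to $N=1$. The fields $(g,Dg)$ are Lipschitz uniformly in $D\in K$. By Gronwall's inequality, if $\eta$ is small then during any period of length $t^*$ the curve stays within $\epsilon t^*$ of the $D$-path with the same starting point. Cut $[t_0,t_1]$ into such periods and a shorter remainder. Each period contributes an error of at most $2\epsilon t^*$, and the remainder at most $C=t^*(\sup|g|+\sup|v|)$.
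\end{proof}

A smooth rule has to blend patterns when it passes from one to another, and we have no control over the average velocity of a blend. The second lemma makes the time spent in blends small, using any quantity $\theta$ that increases along the path.

For $L\geq1$ and $\delta>0$, an \emph{$(L,\delta)$-switch} is a smooth Lipschitz function $s:\mathbb{R}\times[0,1]\to[0,1]$ with $s(\theta,0)=0$ and $s(\theta,1)=1$, for which there is an integer $J$ with the following property. Let $\theta(t)$ and $\chi(t)\in[0,1]$ be $C^1$ on an interval of length at most $L$, with $1/L\leq\dot\theta\leq L$ and $|\dot\chi|\leq L$. Then, apart from a set of measure at most $\delta$, the interval is a disjoint union of at most $J$ intervals, on each of which $s(\theta(t),\chi(t))$ is identically $0$ or identically $1$. Such an $s$ remains a switch if $L$ is decreased or $\delta$ is increased.

\begin{lemma}\label{lem:switch}
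An $(L,\delta)$-switch exists for all $L\geq1$ and $\delta>0$.
\end{lemma}

\begin{proof}
Let $\sigma:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $R\geq1$ and $0<\mu\leq1$ put
\[
s(\theta,\chi)=\sigma(u/\mu),\qquad u=\sin(R\theta)+4\chi-2.
\]
This has the required values at $\chi=0$ and $\chi=1$.

Let $0<b<1$. The range of $\theta(t)$ has length at most $L^2$. So the times at which $|\cos R\theta(t)|<b$ form at most $RL^2+2$ intervals, each of length at most $4bL/R$. Their total length is at most $4bL(L^2+2)$, and we fix $b$ to make this at most $\delta/2$. Next fix $R$ with $Rb/L\geq4L+1$. On each of the at most $J_0=\lceil RL^2\rceil+3$ remaining intervals we have $|\dot u|\geq1$. There $u$ is monotone, and $|u|<\mu$ only on a subinterval of length at most $2\mu$. Take $\mu\leq\delta/(4J_0)$ and $J=2J_0$.
\end{proof}

The third lemma justifies \eqref{eq:mix} when $v_1$ and $v_2$ are themselves average velocities of patterns.

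\begin{lemma}\label{lem:mix}
Let $v_1,v_2$ be attainable, let $a,k\in\mathbb{R}^n$, and put $\ell_D(z)=a'z+k'Dz$. Suppose that $\ell_i=\ell_D(v_i(D))>0$ for $i=1,2$ and all $D\in K$. Then $v=(\ell_2v_1+\ell_1v_2)/(\ell_1+\ell_2)$ is attainable.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, and let $0<c\leq\ell_i\leq\bar c$ on $K$. Choose $b\in(0,1/4)$ small and $t^*$ large, so that
\begin{equation}\label{eq:bt}
\frac{4b\bar ct^*+2}{2c}\,\max_K|v_1-v_2|\leq\frac{\epsilon t^*}{2}.
\end{equation}
Choose $\zeta\in(0,\epsilon t^*/2]$ with $\|\ell_D\|\zeta\leq b$ for all $D\in K$. Let $g_1,g_2$ be patterns that satisfy \eqref{eq:attain} for $v_1,v_2$, each with its own time horizon and with tolerance $\zeta/(6t^*)$. Let $\chi:\mathbb{R}\to[0,1]$ be smooth with period $2$, equal to $1$ on $[b,1-b]$ and to $0$ on $[1+b,2-b]$. Define the pattern
\[
g(x,\pi)=\kappa\,g_1(Nx,N\pi)+(1-\kappa)\,g_2(Nx,N\pi),\qquad\kappa=s\bigl(p'x,\chi(a'x+k'\pi)\bigr),
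\]
where the $(L,\delta)$-switch $s$ and the number $N$ are still to be chosen.

Consider a $D$-path of $g$ on $[0,t^*]$, and write $\psi=a'x+k'\pi$. The quantity $p'x$ increases at rate $1$. The speed $|\dot x|$ and the derivative of $\chi(\psi)$ have bounds that do not depend on $s$, $N$, $D$ or the path. Take $L\geq\max\{1,t^*\}$ above the latter bound. Say that the path is in mode $1$ when $\kappa\geq1/2$ and in mode $2$ otherwise. Let $t_i(t)$ be the time spent in mode $i$ up to time $t$, and put
\[
y(t)=t_1(t)v_1(D)+t_2(t)v_2(D).
\]
Apply Lemma \ref{lem:compress} on each of the at most $J$ intervals provided by the switch. For $t\leq t^*$ this gives
\[
|x(t)-x(0)-y(t)|\leq\zeta/3+C\delta+CJ/N,
\]
with $C$ independent of $s$ and $N$. Choose $\delta$, then $s$, then $N$, so that the right side is at most $\zeta$.

Now $\psi(t)=\psi(0)+\ell_D(x(t)-x(0))$. So $\Psi(t)=\psi(0)+\ell_D(y(t))$ stays within $b$ of $\psi(t)$. Hence the path is in mode $1$ when $\Psi\in[2b,1-2b]$ modulo $2$, and in mode $2$ when $\Psi\in[1+2b,2-2b]$ modulo $2$.

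The function $\Psi$ increases at rate $\ell_i$ in mode $i$. Writing $t_i=t_i(t^*)$, the values that it passes in mode $i$ thus have measure $\ell_it_i$. Within any range of values of length $2$, the measures for the two modes differ by at most $8b$. The whole range has length at most $\bar ct^*$, so
\[
|\ell_1t_1-\ell_2t_2|\leq4b\bar ct^*+2.
\]
Finally,
\[
y(t^*)-t^*v(D)=\frac{\ell_1t_1-\ell_2t_2}{\ell_1+\ell_2}\bigl(v_1(D)-v_2(D)\bigr).
\]
By \eqref{eq:bt} this has norm at most $\epsilon t^*/2$. Since $\zeta\leq\epsilon t^*/2$, we obtain \eqref{eq:attain}.
\end{proof}

What remains is algebra. The method of enlarging a closed convex set of velocities through the lines it contains follows \citet{JurdjevicKupka1981}.

\begin{proof}[Proof of Proposition \ref{prop:all}]
We may assume $H\neq\{0\}$. Let $\mathcal R$ be the set of continuous $w:K\to H$ such that $z_0+w$ is attainable. It is closed in the uniform norm and contains the constants. Lemma \ref{lem:mix} with $a=p$ and $k=0$ shows that it contains midpoints, so it is convex. Hence
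\[
\mathcal L=\{Y:\lambda Y\in\mathcal R\text{ for all }\lambda\in\mathbb{R}\}
\]
is a closed linear space containing the constants. Moreover $\mathcal R+\mathcal L\subset\mathcal R$, because $w+Y$ is the limit of $(1-\delta)w+\delta(Y/\delta)$ as $\delta\downarrow0$. We will show that $\mathcal L$ contains every continuous map from $K$ to $H$.

\medskip\noindent\emph{Step 1: two operations.} Let $c(z)=a'z+k'Dz$ for some $a,k\in\mathbb{R}^n$; we suppress the argument $D$. Take $w\in\mathcal R$ and $Y\in\mathcal L$ with $\max_K|c(Y)|<1$. For small $\delta\neq0$ of either sign, apply Lemma \ref{lem:mix} to
\[
v_{1,2}=z_0+w\pm Y/\delta,\qquad\ell_D(z)=p'z+\delta c(z).
\]
The rates $\ell_{1,2}=1+\delta c(z_0+w)\pm c(Y)$ are positive, and the lemma gives
\begin{equation}\label{eq:basic}
w-\frac{c(Y)\,Y}{\delta\,(1+\delta c(z_0+w))}\in\mathcal R.
\end{equation}

First set $w=0$. Given $\lambda\in\mathbb{R}$, choose $\delta$ with $-\lambda\delta\in[0,1]$. Multiplying \eqref{eq:basic} by $-\lambda\delta$ keeps it in $\mathcal R$, and letting $\delta\to0$ gives $\lambda c(Y)Y\in\mathcal R$. So $c(Y)Y\in\mathcal L$. Since $c$ can be rescaled, this holds without the bound on $c(Y)$. Applying it to $Y+Z$, $Y$ and $Z$, we get
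\begin{equation}\label{eq:op1}
c(Y)Z+c(Z)Y\in\mathcal L\qquad\text{for all }Y,Z\in\mathcal L.
\end{equation}
Next, for general $w$, add $c(Y)Y/\delta\in\mathcal L$ to \eqref{eq:basic} and let $\delta\to0$. This gives
\begin{equation}\label{eq:op2}
w+c(Y)\,c(z_0+w)\,Y\in\mathcal R\qquad\text{for }w\in\mathcal R,\ Y\in\mathcal L,\ \max_K|c(Y)|<1.
\end{equation}

\medskip\noindent\emph{Step 2: derivatives along $H$.} Let $z_1,\ldots,z_q$ be an orthonormal basis of $H$, and let $\phi,\psi$ be continuous real functions on $K$. If $\phi z_i$ and $\psi z_j$ are in $\mathcal L$, then \eqref{eq:op1} with $c(z)=z_i'z$ shows that $\phi\psi z_j\in\mathcal L$. Taking $\psi=1$, we see that
\[
\mathcal A=\{\phi:\phi z_j\in\mathcal L\}
\]
is the same for all $j=1,\ldots,q$. It follows that $\mathcal A$ is a closed algebra containing the constants. By \eqref{eq:op1} with $c(z)=k'Dz$ and $Y=Z=z_j$, it contains $D\mapsto k'Dz_j$ for every $k$ and $j=1,\ldots,q$.

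\medskip\noindent\emph{Step 3: the derivative along $z_0$.} A myopic path cannot move back and forth along $z_0$, so this direction needs a separate argument. Suppose $\phi z_1\in\mathcal R$. Then \eqref{eq:op2} with $w=\phi z_1$, $Y=z_1/2$ and $c(z)=z_1'z$ gives $\frac54\phi z_1\in\mathcal R$. By iteration and convexity,
\begin{equation}\label{eq:amplify}
\phi z_1\in\mathcal R\quad\Longrightarrow\quad\lambda\phi z_1\in\mathcal R\text{ for all }\lambda\geq0.
\end{equation}
Now use \eqref{eq:op2} with $w=0$, $Y=z_1/2$ and $c(z)=z_1'z+\delta k'Dz$, for small $\delta\neq0$ of either sign:
\[
\frac\delta4\,(1+\delta k'Dz_1)\,(k'Dz_0)\,z_1\in\mathcal R.
\]
Given $\lambda\neq0$, take $\delta$ with the sign of $\lambda$, multiply by $4\lambda/\delta$ using \eqref{eq:amplify}, and let $\delta\to0$. We obtain $\lambda(k'Dz_0)z_1\in\mathcal R$. So $\mathcal A$ also contains $D\mapsto k'Dz_0$.

\medskip
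The vectors $z_0,\ldots,z_q$ span $E$, so $\mathcal A$ separates the points of $K$. By the Stone--Weierstrass theorem it contains every continuous real function on $K$. Hence $\mathcal L$ contains every continuous map from $K$ to $H$.
\end{proof}

\subsection{The general case}

We now choose a pattern near each observation and join the patterns with switches.

\medskip\noindent\emph{Step 1: local patterns.} Fix $\omega^0=(x^0,\pi^0)\in\Omega$, and put $m=2/\epsilon(\omega^0)$ and $\epsilon^0=\epsilon(\omega^0)/20$. Take $E=T_{x^0}$ and $p=\pi^0$, and let $K$ consist of the linear maps from $E$ to $\mathbb{R}^n$ of norm at most $m$. By the definition of an informed rule, $p$ is not orthogonal to $E$, and $v(\omega^0,\cdot)$ is a continuous map from $K$ to $z_0+H$. Proposition \ref{prop:all} gives a pattern $g$ for it with tolerance $\epsilon^0$, and Lemma \ref{lem:compress} gives constants $\eta$ and $C$.

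Since $g$ is bounded and $p'g=1$, the point $\omega^0$ has an open neighborhood $W\subset\Omega$ such that, for all $\omega=(x,\pi)\in W$:
\begin{enumerate}
\item[(W1)] every value $z$ of $g$ satisfies $z\in T_x$ and $\pi'z\geq1/2$;
\item[(W2)] $1/\epsilon(\omega)\leq m$ and $\epsilon^0\leq\epsilon(\omega)/10$;
\item[(W3)] $|v(\omega,D)-v(\omega^0,D)|\leq\epsilon^0$ whenever $\|D\|\leq m$.
\end{enumerate}

\medskip\noindent\emph{Step 2: the form of $h$.} Every open cover of a metric space has a star refinement. Use this twice on the sets $W$, and then refine once more. We obtain a countable, locally finite cover $U_1,U_2,\ldots$ of $\Omega$ by nonempty open sets with compact closure in $\Omega$, and for each $\alpha$ a set $W_\alpha$ from Step 1, with the following property. If $I_\alpha=\{\beta:U_\beta\cap U_\alpha\neq\emptyset\}$, then
\begin{equation}\label{eq:star}
U_\beta\subset W_\gamma\qquad\text{for all }\beta,\gamma\in I_\alpha.
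\end{equation}
Each $I_\alpha$ is finite and contains $\alpha$, and each $\beta$ belongs to finitely many $I_\alpha$. Write $g_\alpha,m_\alpha,\epsilon_\alpha,\eta_\alpha,C_\alpha$ for the objects $g,m,\epsilon^0,\eta,C$ that come with $W_\alpha$.

Let $p_\alpha$ be the payoff vector of some observation in $U_\alpha$. Choose compact sets $Q_\alpha\subset U_\alpha$ that still cover $\Omega$. Choose smooth functions $\chi_\alpha:\Omega\to[0,1]$, equal to $1$ on $Q_\alpha$ and with compact support in $U_\alpha$. For switches $s_\alpha$ and numbers $N_\alpha\geq1$ to be fixed below, put
\[
\kappa_\alpha=s_\alpha\bigl(p_\alpha'x,\chi_\alpha(x,\pi)\bigr),\qquad
h(x,\pi)=\sum_\alpha\kappa_\alpha\prod_{\beta<\alpha}(1-\kappa_\beta)\;g_\alpha(N_\alpha x,N_\alpha\pi).
\]
Each $\kappa_\alpha$ vanishes outside $U_\alpha$, and at each point some $\kappa_\alpha$ equals $1$. So the weights sum to one, and $h$ is smooth. By (W1), $h\in T_x$ and $\pi'h\geq1/2$.

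\medskip\noindent\emph{Step 3: the parameters.} Fix $\alpha$. Consider any game and initial state as in the theorem with $\omega\in Q_\alpha$, and write $\pi(t)=F(x(t))$ and $D=DF(x(0))$. For every $\beta\in I_\alpha$ we have $\omega\in W_\beta$, so $\|F\|\leq m_\beta$ by (W2). Let $G_\alpha$ bound $|g_\beta|$ for $\beta\in I_\alpha$, and also bound $|v|$ on $Q_\alpha\times\{\|D\|\leq m_\alpha\}$.

The solution stays in $\Delta$ because $h$ is tangent to every face. While $(x,\pi)$ is in $U_\alpha$, we have
\[
|\dot x|\leq G_\alpha,\qquad|\dot\pi|\leq m_\alpha G_\alpha,\qquad|\dot\pi-D\dot x|\leq m_\alpha G_\alpha^2t.
\]
So there is a $\tau_\alpha\in(0,\epsilon_\alpha]$ such that on $[0,\tau_\alpha]$ the solution exists, $(x,\pi)$ stays in $U_\alpha$, and $|\dot\pi-D\dot x|\leq\eta_\beta$ for all $\beta\in I_\alpha$. This $\tau_\alpha$ does not depend on the game, the initial state, the switches or the $N_\beta$.

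Let $\beta\in I_\alpha$. By \eqref{eq:star} and (W1), $p_\beta'x$ increases at rate at least $1/2$ on $[0,\tau_\alpha]$. Its derivative and that of $\chi_\beta(x,\pi)$ are bounded, with the same uniformity as above. Let $L_\alpha\geq2$ be a common bound, and put
\[
\delta_\alpha=\frac{\epsilon_\alpha\tau_\alpha}{2G_\alpha\,\#I_\alpha}.
\]

Having done this for every $\alpha$, choose each $s_\beta$ to be an $(L_\alpha,\delta_\alpha)$-switch for all of the finitely many $\alpha$ with $\beta\in I_\alpha$. Then there is an integer $J_\alpha$, independent of the $N_\beta$, such that the following holds for every solution considered above. Apart from a set of measure at most $\delta_\alpha\#I_\alpha$, the interval $[0,\tau_\alpha]$ is a disjoint union of at most $J_\alpha$ intervals, on each of which every $\kappa_\beta$ is identically $0$ or identically $1$. On each of these intervals $\dot x=g_\beta(N_\beta x,N_\beta\pi)$ for a single $\beta\in I_\alpha$. Finally, choose each $N_\beta$ so that
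\[
J_\alpha C_\beta/N_\beta\leq\epsilon_\alpha\tau_\alpha\qquad\text{for all }\alpha\text{ with }\beta\in I_\alpha.
\]

\medskip\noindent\emph{Step 4: the estimate.} Consider one of these intervals, or a subinterval of it, of length $l$. By Lemma \ref{lem:compress} and (W3), the displacement of $x$ over it differs from $l\,v(\omega,D)$ by at most $3\epsilon_\beta l+C_\beta/N_\beta$. On the exceptional set, $|\dot x-v(\omega,D)|\leq2G_\alpha$. Adding up and using (W2), for all $t\leq\tau_\alpha$ we get
\[
|x(t)-x(0)-t\,v(\omega,D)|\leq\tfrac3{10}\epsilon(\omega)\tau_\alpha+\epsilon_\alpha\tau_\alpha+\epsilon_\alpha\tau_\alpha\leq\epsilon(\omega)\tau_\alpha.
\]
Define $\tau(\omega)=\tau_\alpha$ for the first $\alpha$ with $\omega\in Q_\alpha$. Then $\tau\leq\epsilon$, and by local finiteness $\tau$ is bounded away from zero on compact sets. This proves Theorem \ref{thm:imitate}. \qed

\end{document}
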